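# Densest k-Subgraph Mining without Spurious Stationary Points: Reaching the 1/√e Threshold in Planted Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagonal loading gives a tight continuous relaxation of the Densest $k$-Subgraph (D$k$S) problem, but tightness says nothing about the points where a gradient method stops. We study a relaxation that combines *negative* loading with a Euclidean normalization and an entropy term. Let a subgraph with $k=o(n)$ vertices and edge probability $p$ be planted in $G(n,1/2)$, with $(2p-1)k\ge(1+\delta)\sqrt{n/e}$ for a fixed $\delta>0$. We prove that, for a suitable loading and with high probability, every stationary point is within $\ell_1$ distance $o(1)$ of the uniform distribution on the planted set. A Frank-Wolfe method therefore finds all but $o(k)$ planted vertices in polynomial time from any initialization. The constant $1/\sqrt e$ is below the spectral threshold and equals the message-passing threshold. For $k\ge n^{1/2+\delta}$, known low-degree lower bounds suggest that no efficient algorithm can improve it. For each loading in our range, we also determine the exact signal strength below which spurious stationary points appear.

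## Introduction

Many graph mining tasks require a small, tightly connected set of vertices. The D$k$S problem asks for the $k$ vertices that induce the most edges (Feige, Peleg, and Kortsarz 2001). Under standard complexity assumptions it is hard even to approximate (Manurangsi 2017), so scalable methods often run a gradient algorithm on a continuous relaxation.

Lu, Sidiropoulos, and Konar (2025) add $\lambda I$ to the adjacency matrix before relaxing. They prove that $\lambda=1$ is tight for all $k$ up to the clique number, and they observe that heavier loading traps the Frank-Wolfe algorithm in poor solutions. This raises a basic question. Can a loaded relaxation be tight and free of traps at once, and how faint can the dense subgraph be before this fails? We answer it for the standard planted model, where the signal strength is $c=(2p-1)k/\sqrt n$.

**Related Work:** Tightness holds for every $k$ when $\lambda\ge1$ (Lu, Sidiropoulos, and Konar 2026), which extends a lemma of Barman (2018). The same work shows that non-integral stationary points are strict saddles for $\lambda>1$, but it does not bound the quality of the local maximizers. Bomze et al. (2002) used a negative diagonal term in a maximum clique heuristic.

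In the planted model, the leading eigenvector of the centered adjacency matrix is informative for $c>1$. The global optimizer of non-negative PCA is informative for $c>1/\sqrt2$ under Gaussian noise (Montanari and Richard 2016). Message passing reaches $c>1/\sqrt e$ for cliques (Deshpande and Montanari 2015) and Gaussian submatrices (Hajek, Wu, and Xu 2018), from a prescribed initialization. Sohn and Wein (2025) show that, below $1/\sqrt e$, polynomials of degree up to order $(2p-1)^{-2}$ cannot estimate the planted set. They remark that a matching polynomial-time algorithm did not seem to be known for the graph model. For cliques, slower algorithms can lower the constant (Alon, Krivelevich, and Sudakov 1998; Kunisky and Mao 2026).

Guarantees for local search are weaker. Natural discrete landscapes have barriers (Gamarnik and Zadik 2019; Chen, Mossel, and Zadik 2023). The gradient descent of Gheissari, Jagannath, and Xu (2023) finds cliques of size $C\sqrt n$, for an unspecified large $C$, when started from the full vertex set. It fails from the empty set.

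Our normalization reproduces the reaction term of Thouless, Anderson, and Palmer (1977). Landscapes of their free energy were studied for synchronization by Fan, Mei, and Montanari (2021) and Celentano, Fan, and Mei (2023). Our counting argument follows the Kac-Rice approach to trivial landscapes (Fyodorov and Le Doussal 2014), which Huang and Sellke (2023) extended to approximate critical points. Excluding outlying eigenvalues by exponential tilting follows an idea of Guionnet and Husson (2020).

**Contributions:** For background density $1/2$ and $k=o(n)$, we prove the following.

- A relaxation in $n$ variables is asymptotically tight and has no spurious stationary point once $c$ exceeds an explicit constant $c_\varepsilon$. A suitable loading brings $c_\varepsilon$ arbitrarily close to $1/\sqrt e$.
- The constant $c_\varepsilon$ is sharp for this relaxation.
- Above $c_\varepsilon$, a projection-free algorithm recovers all but $o(k)$ planted vertices in polynomial time from every starting point, even one chosen after seeing the graph.

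**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $\#S$ is the size of $S$, and $\mathbf 1_S$ is its indicator vector. Scalar functions act entrywise, and a scalar added to a matrix is a multiple of $I$. $\Delta_n$ is the probability simplex, and $Z$ is standard Gaussian. The constant $C$ may change between lines. "Whp" means with probability tending to one.

## Problem Formulation

Choose $K\subset[n]$ of size $k$ uniformly at random. Join pairs inside $K$ with probability $p\in[1/2,1]$ and all other pairs with probability $1/2$, independently. Throughout, $k\to\infty$, $k=o(n)$, and $c=c_n=(2p-1)k/\sqrt n$. Let $A$ be the adjacency matrix. The relaxation of Lu, Sidiropoulos, and Konar (2025) is

$$\max\; x^{\mathsf T}(A+\lambda I)x\quad\text{s.t.}\quad x\in[0,1]^n,\ \mathbf 1^{\mathsf T}x=k. \tag{1}$$

At the loadings that make it tight for all graphs, it can have traps however large the constant $c$ is.

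**Proposition 1.** *Let $p=1$, $k/\sqrt n\to c<\infty$, and $\lambda\ge1$. With probability at least $e^{-c^2}-o(1)$, problem (1) has a stationary point that vanishes on $K$.*

*Proof.* Let $S$ be a densest $k$-set before the clique is added. No swap improves $S$, so $(A\mathbf 1_S)_j\le(A\mathbf 1_S)_i+1$ for $i\in S$ and $j\notin S$. Hence $\mathbf 1_S$ is stationary. With probability $e^{-c^2}+o(1)$, the set $K$ misses $S$, and planting then leaves $A\mathbf 1_S$ unchanged. □

Put $\bar A=A-\frac12(\mathbf 1\mathbf 1^{\mathsf T}-I)$. We consider instead

$$\max_{x\in\Delta_n}\;F(x)=Q(x)-\sum_i x_i\log x_i,\qquad Q(x)=\frac{x^{\mathsf T}(\bar A+\lambda I)x}{\|x\|}. \tag{2}$$

The denominator is $\|x\|$, not $\|x\|^2$. It makes the loading adapt to the current point:

$$\nabla Q(x)=\frac{2}{\|x\|}\left(\bar A+\frac\lambda2-\frac{x^{\mathsf T}\bar Ax}{2\|x\|^2}\right)x. \tag{3}$$

As Lemma 10 will show, subtracting half the Rayleigh quotient cancels the reinforcement that a vertex sends to itself through its neighbors.

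The entropy has infinite inward slope on the boundary of $\Delta_n$, so only interior points can be stationary. For $x>0$ let $\operatorname{res}(x)=\min_{h}\|\nabla F(x)-h\mathbf 1\|$. The point $x$ is *stationary* if $\operatorname{res}(x)=0$.

We take $\lambda=-\varepsilon\sqrt n$. Let $f:\mathbb R\to(0,\infty)$ be the inverse of $\psi(y)=\log y+\varepsilon y$. Define $h_*$ by $\mathbb E f(Z+h_*)^2=1$, and set

$$U_*=Z+h_*,\qquad b_*=\mathbb Ef'(U_*),\qquad c_\varepsilon=\sup_{\theta>0}\frac{\theta}{\mathbb E f(U_*+\theta)}. \tag{4}$$

**Theorem 2.** *Fix $\varepsilon\in(0,1/4]$ and let $\lambda=-\varepsilon\sqrt n$.*

*(a) If $\liminf c_n>c_\varepsilon$, then whp every $x$ with $\operatorname{res}(x)\le1$ satisfies $\|kx-\mathbf 1_K\|_1=o(k)$.*

*(b) If $\limsup c_n<c_\varepsilon$, then whp there is a stationary point with $\sum_{i\in K}x_i=O(k/n)$.*

*(c) We have $c_\varepsilon\ge1/\sqrt e$, and $c_\varepsilon\to1/\sqrt e$ as $\varepsilon\to0$.*

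*Proof.* See Appendices A to E. □

In case (a), every densest $k$-subgraph also shares $k-o(k)$ vertices with $K$ (Appendix A). Rounding any stationary point therefore solves D$k$S up to $o(k)$ vertices.

## Proposed Approach

We use the generalized Frank-Wolfe method (Bredies, Lorenz, and Maass 2009), which linearizes $Q$ and keeps the entropy. Its subproblem is solved by a softmax, so no projection is needed.

**Algorithm 1: Frank-Wolfe for problem (2)**

1. Take any $x\in\Delta_n$, and set $L=10\sqrt n\,\|\bar A+\lambda I\|$.
2. Compute $s\in\Delta_n$ with $s_i\propto\exp(\nabla Q(x)_i)$.
3. If $\|s-x\|\le1/L$, return the set $\hat K$ of the $k$ largest entries of $s$.
4. Set $x\leftarrow x+(s-x)/(2L)$ and go to Line 2.

## Computational Complexity

Each iteration takes one product with $A$ and $O(n)$ further operations.

**Theorem 3.** *Under the assumptions of Theorem 2(a), whp the following holds for all initializations. Algorithm 1 stops after polynomially many iterations, and after $O(n^{7/2})$ if $c_n$ is bounded. Its output satisfies $\#(\hat K\cap K)=k-o(k)$. If $p=1$, the $k$ largest entries of $A\mathbf 1_{\hat K}$ give exactly $K$.*

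*Proof.* As a function of $x/\|x\|$, the gradient (3) is $5\|\bar A+\lambda I\|$-Lipschitz. Since $\|x\|\ge n^{-1/2}$, it is $L$-Lipschitz on $\Delta_n$. Concavity of the entropy and Pinsker's inequality give, for $\gamma=1/(2L)$,

$$F(x+\gamma(s-x))-F(x)\ge\gamma\,\mathrm{KL}(x\|s)-\frac{L\gamma^2}2\|s-x\|^2\ge\frac{\|s-x\|^2}{8L}.$$

There are thus at most $8L^3(2\|\bar A+\lambda I\|+\log n)$ updates. Whp $\|\bar A+\lambda I\|=O(c_n\sqrt n)$, which gives the iteration bounds.

At termination, $\operatorname{res}(s)\le\|\nabla Q(s)-\nabla Q(x)\|\le1$, so Theorem 2(a) applies to $s$. If $p=1$, vertices of $K$ have $k-o(k)$ neighbors in $\hat K$. By Hoeffding's inequality, all others have at most $k/2+o(k)$. □

## Conclusion

For a subgraph of size $o(n)$ planted in $G(n,1/2)$, a negatively loaded relaxation can be asymptotically tight and free of spurious stationary points at every fixed signal strength above $1/\sqrt e$. The result is asymptotic, and we report no experiments. Other background densities remain open, because the proof uses the symmetry of the noise. The iteration bound is also likely to be far from optimal.

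## Appendix A: Preliminaries

Write $\langle y,z\rangle=y^{\mathsf T}z/n$ and $|y|=\|y\|/\sqrt n$, also for subvectors. An $o(1)$ in a hypothesis denotes any fixed sequence tending to zero. Conclusions are uniform over all points that satisfy the hypothesis.

Condition on $K$ and put $R=[n]\setminus K$, $v=\sqrt{n/k}\,\mathbf 1_K$, and $M=2\bar A/\sqrt n$. Obtain $G$ from $M$ by resampling the edges inside $K$ with probability $1/2$. Then $G$ is symmetric, with zero diagonal and independent uniform entries $\pm n^{-1/2}$ above it. A centered $k\times k$ block has norm $O(\sqrt{k/n})$ whp, so

$$\|M-G-c\,vv^{\mathsf T}/n\|=o(1). \tag{5}$$

For $y=\sqrt n\,x/\|x\|$ we have $|y|=1$. By (3), there are $h\in\mathbb R$ and $r$ with $\|r\|=\operatorname{res}(x)$ such that

$$\log y+(\varepsilon+b)y=My+h\mathbf 1+r,\qquad b=\tfrac12\langle y,My\rangle. \tag{6}$$

For a law $\pi$, let $\nu_\pi$ be its free convolution with the standard semicircle law.

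**Lemma 4.** *Whp:*

*(i) $\|G\|\le3$.*

*(ii) $\|G_{SS}\|=o(1)$ uniformly over sets with $\#S=o(n)$.*

*(iii) Uniformly over diagonal matrices $\Lambda$ whose empirical laws $\pi$ lie in a fixed tight family, the spectral law of $\Lambda-G$ is within Lévy distance $o(1)$ of $\nu_\pi$.*

*Proof.* Part (i) is classical. A net argument and a union bound give $\|G_{SS}\|\le C\sqrt{\phi\log(e/\phi)}$ with $\phi=\#S/n$, which proves (ii).

For deterministic $\Lambda$, part (iii) is the theorem of Pastur (1972). A deviation of fixed size has probability $e^{-\Omega(n^2)}$ (Guionnet and Zeitouni 2000). We can therefore take a union bound over a net of $C^n$ bounded diagonal matrices. Truncation and interlacing handle tight families. □

By (5) and (ii), $\mathbf 1_S^{\mathsf T}M\mathbf 1_S=c\,\#(S\cap K)^2/k+o(k)$ for all $k$-sets $S$. This proves the remark after Theorem 2.

Call $G$ *regular* if (i) and (iii) hold. Regularity passes to principal submatrices of order $n-o(n)$. We apply the lemmas below to such submatrices, since the change of normalization only adds $o(1)$ to the residuals.

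For $\operatorname{Im}z>0$, the transform $m=m(z)=\int(s+z)^{-1}d\nu_\pi(s)$ satisfies $|m|\le1$ and $m=\int(\ell+z-m)^{-1}d\pi(\ell)$ (Pastur 1972; Biane 1997). For compactly supported $\pi$, integrating in $z$ gives

$$\int\log|s+z|\,d\nu_\pi=\tfrac12\operatorname{Re}m^2+\int\log|\ell+z-m|\,d\pi. \tag{7}$$

**Lemma 5.** *Let $\pi$ be supported on $[\ell_0,\infty)$ with $\ell_0>0$, and compactly supported wherever a logarithm appears.*

*(a) If $\int\ell^{-2}d\pi\le1+\tau$ with $0<\tau\le1$, then for every real $\beta$,*
$$\int\log|s+\beta+i\tau|\,d\nu_\pi\le\frac{\beta^2}2+\int\log\ell\,d\pi+4\tau.$$

*(b) If $\int\ell^{-2}d\pi<1$ and $m_0=\int\ell^{-1}d\pi$, then $s+m_0$ has a positive lower bound on the support of $\nu_\pi$. Moreover $m(m_0)=m_0$ and $\int\log(s+m_0)\,d\nu_\pi=m_0^2/2+\int\log\ell\,d\pi$.*

*Proof.* (a) The left side minus $\beta^2/2$ attains its maximum at a point where $\beta=\operatorname{Re}m$. Write $m=\beta-im_2$ there, with $0\le m_2\le1$. By (7), the maximum equals

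$$\tfrac12\int\log(\ell^2+(\tau+m_2)^2)\,d\pi-\tfrac12m_2^2\le\int\log\ell\,d\pi+\tfrac12\left[(1+\tau)(\tau+m_2)^2-m_2^2\right].$$

The last term is at most $4\tau$.

(b) The map $\omega\mapsto\omega+\int(\ell+\omega)^{-1}d\pi$ has positive derivative on $[-\delta,\infty)$ for some $\delta>0$, and it sends $0$ to $m_0$. Its inverse continues $z-m(z)$ analytically along the real axis from $+\infty$ to a point below $m_0$. Stieltjes inversion and (7) give the claims. □

Finally, let $f_\mu$ be the inverse of $y\mapsto\log y+\mu y$, so that $f=f_\varepsilon$. It is convex, with $f_\mu''\le1/\mu$, and

$$f_\mu-\mu f_\mu^2\le f_\mu'=\frac{f_\mu}{1+\mu f_\mu}<\min(f_\mu,1/\mu). \tag{8}$$

## Appendix B: Counting Approximate Solutions

Fix $C_0$ and deterministic parameters $q\in\mathbb R^n$, $\mu$, $\beta$, $\sigma$ with $|q|,|\beta|\le C_0$, $\mu\in[1/C_0,C_0]$, and $\sigma\in[1/C_0,1]$. Put

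$$N(a)=a+(\beta-G)f_\mu(a)-q.$$

Call $a$ an *$\eta_0$-solution* if $y=f_\mu(a)$ has $\|y\|_\infty\le2n^{2/5}$ and each of $|N(a)|$, $\big||y|-\sigma\big|$, and $|\langle y,Gy\rangle-2\beta\sigma^2|$ is at most $\eta_0$.

For each $a$, let $\chi_a$ be a deterministic finite measure on $\{z\perp f_\mu(a),\ |z|\le C_0\}$, with total mass $\|\chi_a\|$. Define

$$\Psi(a)=\int\exp\left(\tfrac12z^{\mathsf T}Gz-\tfrac n4|z|^4\right)d\chi_a(z).$$

Measures supported at $z=0$ give indicator functions of $a$. The next lemma thus says, in particular, that every approximate solution resembles a typical Gaussian vector.

**Lemma 6.** *For each $\delta>0$ there is $\eta_0=\eta_0(\delta,C_0)>0$ with the following property for large $n$. The probability that $G$ is regular and has an $\eta_0$-solution $a^0$ with $\Psi\ge1$ on $\{\|a-a^0\|_\infty\le\delta\}$ is at most $e^{\delta n}\,\mathbb E\|\chi_{q+\sigma g}\|$, where $g\sim\mathcal N(0,I)$.*

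*Proof.* Choose $\tau$ small in terms of $\delta$, and then $\eta$ small in terms of $\tau$. Put $\eta_0=\eta^2$. Let $\varphi_\eta$ be the density of $\mathcal N(0,\eta^2I)$.

*Step 1: a solution occupies volume.* Let $D=\operatorname{diag}f_\mu'(a^0)$. The Jacobian of $N$ at $a^0$ is $J=I+(\beta-G)D$. Put

$$\tilde J=(D^{-1}+\beta+i\tau-G)D,\qquad P=\tilde J^*\tilde J=J^{\mathsf T}J+\tau^2D^2.$$

Since $\|\zeta\|\le\|J\zeta\|+C\|D\zeta\|$ for all $\zeta$, we have $P\succeq(\tau/C_1)^2$ for a constant $C_1$. Replacing $D$ by $\max(D,\tau^2)$ therefore changes each singular value of $\tilde J$ by a factor $1+O(\tau)$.

By (8), $\frac1n\operatorname{tr}D^2\le|f_\mu(a^0)|^2\le(1+\eta_0)^2$. This is the key use of the entropy. Lemmas 4(iii) and 5(a) now give

$$\tfrac12\log\det P\le n(\beta^2/2+C\tau).$$

Let $w=C_1\eta/\tau^2$. For $\|\zeta\|_\infty\le w$, Taylor's theorem gives $|N(a^0+\zeta)-J\zeta|\le\eta^2+Cw^2$. For small $\eta$ it follows that

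$$\|N(a^0+\zeta)\|^2\le(1+\tau)\zeta^{\mathsf T}P\zeta+\tau\eta^2n.$$

Each coordinate of $\mathcal N(0,\eta^2P^{-1}/(1+\tau))$ has standard deviation at most $\tau w$. For a centered Gaussian vector, the probability of a centered cube is at least the product of its marginal probabilities (Šidák 1967). Here that product is at least $(1-\tau^2)^n$. Hence

$$\int_{\|a-a^0\|_\infty\le w}\varphi_\eta(N(a))\,da\ge e^{-n\beta^2/2-C\tau n}. \tag{9}$$

This cube lies in the deterministic set $\mathcal D$ on which $y=f_\mu(a)$ satisfies

$$|a|\le C,\quad\|y\|_\infty\le3n^{2/5},\quad\big||y|-\sigma\big|\le Cw,\quad|\langle a-q,y\rangle-\beta\sigma^2|\le Cw.$$

*Step 2: Gaussian comparison.* Fix $a\in\mathcal D$ and $z\perp y$ with $|z|\le C_0$. We bound the mean of

$$Y=\varphi_\eta(N(a))\exp\left(\tfrac12z^{\mathsf T}Gz-\tfrac n4|z|^4\right).$$

As a function of one entry $t=\sqrt nG_{ij}$, this is proportional to $e^{\alpha t-\gamma_{ij}t^2/2}$. Here $\gamma_{ij}=(y_i^2+y_j^2)/(n\eta^2)$, and $\alpha$ does not depend on $t$. Put $\gamma=\max\gamma_{ij}=o(1)$ and $V=1/(1-\gamma)$.

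The average over $t=\pm1$ is at most $e^{\alpha^2/2-\gamma_{ij}/2}$. The average over $t\sim\mathcal N(0,V)$ is

$$(1+V\gamma_{ij})^{-1/2}\exp\frac{\alpha^2}{2(1-\gamma+\gamma_{ij})}\ge e^{\alpha^2/2-V\gamma_{ij}/2}.$$

Since $\sum\gamma_{ij}=O(n)$, replacing the entries one at a time by Gaussians costs a factor $e^{o(n)}$.

*Step 3: the Gaussian mean.* Now $Gy$ has covariance $|y|^2I+yy^{\mathsf T}/n+o(1)$ in spectral norm. The exponential factor in $Y$ has mean at most $e^{o(n)}$. Because $z\perp y$, tilting by it shifts $(Gy)_i$ by $-Vz_i^2y_i/n$, a vector of norm $o(\sqrt n)$.

It remains to evaluate a Gaussian density at $u=a-q+\beta y$. Up to $O(w)$, its exponent divided by $n$ is

$$-\frac{|u|^2}{2\sigma^2}+\frac{\langle u,y\rangle^2}{4\sigma^4}=-\frac{|a-q|^2}{2\sigma^2}-\frac{\beta^2}2+O(w).$$

Therefore $\mathbb EY\le e^{-n\beta^2/2+Cwn}\varphi_\sigma(a-q)$. Integrate this bound against $\chi_a$ and over $a\in\mathcal D$, and apply Markov's inequality with (9). The factors $e^{-n\beta^2/2}$ cancel, leaving $e^{C(\tau+w)n}\,\mathbb E\|\chi_{q+\sigma g}\|$. □

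## Appendix C: A Global Dichotomy

**Lemma 7.** *Suppose that $c\ge0.6$, or that $c=0$ and $M=G$. Whp every solution of (6) with $y>0$, $|y|=1$, and $|r|=o(1)$ has one of two types.*

*(I) $\|y-v\|_1=o(\|v\|_1)$. This type does not occur when $c=0$.*

*(II) $h=h_*+o(1)$, $b=b_*+o(1)$, and $c\langle v,y\rangle=o(1)$. The empirical law of $\psi(y)$ tends weakly to that of $U_*$. With $T=\{i:y_i>n^{2/5}\}$, we have $|y_{K\cup T}|=o(1)$.*

*Proof.* Put $\alpha=\langle v,y\rangle$, $t=c\alpha$, and $u=\varepsilon+b$. Absorbing the error in (5) into $r$ gives

$$\log y+uy=Gy+tv+h\mathbf 1+r,\qquad 2b=\langle y,Gy\rangle+t\alpha+o(1). \tag{10}$$

In particular $u\ge-2$. The inner product of (6) with $y$ gives

$$\langle y,\log y-h\mathbf 1\rangle=b-\varepsilon+o(1). \tag{11}$$

By a diagonal argument, it suffices to treat $h\to-\infty$ and $h\ge-C$ separately.

**Case 1: $h\to-\infty$.** Let $w=Gy+r$ and $S=K\cup\{i:w_i+2y_i\ge|h|/2\}$. Then $\#S=o(n)$, and $y_i\le e^{h/2}$ outside $S$. Lemma 4 gives $|w_S|=o(1)$ and $b=t\alpha/2+o(1)$.

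The left side of (11) is at least $-e^h$, so $b\ge\varepsilon-o(1)$. This excludes $c=0$ and gives $u\ge\varepsilon$. Since $y=f_u(w+tv+h\mathbf 1)$ and $f_u$ is $1/\varepsilon$-Lipschitz, $y$ is within $o(1)$ of a positive multiple of $v$. Thus $|y-v|=o(1)$.

Some $i\in K$ has $y_i=(1+o(1))v_i$ and $w_i=o(v_i)$. At this coordinate, (10) gives

$$h=-(c/2-\varepsilon+o(c))\sqrt{n/k}\le-\tfrac1{25}\sqrt{n/k}.$$

As $|(w+2y)_{S\setminus K}|=o(1)$, it follows that $\#(S\setminus K)=o(k)$. Hence

$$\|y_R\|_1\le ne^{h/2}+\sqrt{n\,\#(S\setminus K)}=o(\sqrt{nk}).$$

Together with $|y-v|=o(1)$, this is type (I).

**Case 2: $h\ge-C$.** Equation (11) bounds $b$. Equation (10) and $\log y\le y$ then bound $h$ and $t$.

Let $\xi=y_T$, $\tilde y=y_{T^c}$, $s=|\xi|^2$, $\sigma^2=1-s$, and $X=G_{T^cT}\,\xi$. Since $\#T\le n^{1/5}$ and $k\ge c\sqrt n$, we have $|tv_T|=o(1)$. Pairing the $T$-coordinates of (10) with $\xi$ gives

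$$us=\langle X,\tilde y\rangle+o(1). \tag{12}$$

Substituting this into the formula for $b$ in (10) yields

$$u\sigma^2-\tfrac12\langle\tilde y,G\tilde y\rangle=\varepsilon+t\alpha/2+o(1).$$

Thus $\sigma$ is bounded away from zero. Define

$$\beta=\frac{\langle\tilde y,G\tilde y\rangle}{2\sigma^2},\qquad\mu=u-\beta=\frac{\varepsilon+t\alpha/2}{\sigma^2}+o(1). \tag{13}$$

Then $a=\log\tilde y+\mu\tilde y$ is an $o(1)$-solution for $G_{T^cT^c}$ with $q=h\mathbf 1+tv+X$.

We claim that the empirical law of the pairs $(a_i-q_i,X_i)$ is within quadratic Wasserstein distance $o(1)$ of the law of $(\sigma Z,X_0)$. Here $X_0=\sum_{j\in T}\omega_j\xi_j/\sqrt n$, with uniform signs $\omega_j$ independent of each other and of $Z$.

First fix $(T,\xi,h,t,\mu,\beta,\sigma)$. Then $q$ is independent of $G_{T^cT^c}$, and the $X_i$ are independent copies of $X_0$. For an independent Gaussian vector $g$, the empirical law of $(\sigma g_i,X_i)$ deviates by a fixed amount with probability $e^{-\Omega(n)}$. This follows from Hoeffding's inequality for bounded test functions and Bernstein's inequality for second moments. It is uniform because $X_0$ is uniformly sub-Gaussian.

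Apply Lemma 6 conditionally on $X$, with $\Psi$ the indicator of this deviation and $\delta$ small. Then take a union bound over $T$ and a net of mesh $1/n$ for the other parameters. There are $e^{o(n)}$ choices, so the claim follows.

The claim implies $|(a-q)_K|+|X_K|=o(1)$. Since $f_\mu(\theta)=\theta/\mu+O(\log(2+\theta))$ for $\theta\ge0$, we get $|\tilde y_K-(t/\mu)v|=o(1)$. Put $U=\sigma Z+h+X_0$. Up to $o(1)$, we then have

$$\alpha\mu=t,\qquad\sigma^2=\mathbb Ef_\mu(U)^2+t^2/\mu^2,\qquad\beta=\mathbb Ef_\mu'(U),\qquad us=\mathbb E[X_0f_\mu(U)]. \tag{14}$$

The third relation uses $\langle a-q,\tilde y\rangle=\beta\sigma^2+o(1)$ and Gaussian integration by parts. The fourth is (12).

For a uniform sign $\omega$, real $U'$, and $\theta\ge0$, inequality (8) and convexity give

$$\mathbb E[\omega f_\mu(U'+\omega\theta)]=\tfrac12\int_{-\theta}^{\theta}f_\mu'(U'+z)\,dz\le\theta\,\mathbb Ef_\mu(U'+\omega\theta).$$

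Summing over $T$ gives $\mathbb E[X_0f_\mu(U)]\le s\,\mathbb Ef_\mu(U)$. On the other hand, (8) and (14) give

$$u=\beta+\mu\ge\mathbb Ef_\mu(U)+\mu s-o(1).$$

Together these force $\mu s^2\le o(1)$, so $s=o(1)$.

For $c\ge0.6$, relations (13) and (14) now give $t\le(\varepsilon/c+1/2)t+o(1)$, so $t=o(1)$. For $c=0$ we have $t=0$. In both cases $\mu\to\varepsilon$, and (14) gives $h\to h_*$ and $b\to b_*$. This is type (II). □

## Appendix D: The Landscape without a Planted Set

**Lemma 8.** *There is $\kappa>0$ such that whp every solution in Lemma 7 with $M=G$ satisfies, for all $z\perp y$,*

$$\langle z,(\operatorname{diag}(1/y)+\varepsilon+b-G)z\rangle-\frac{\langle\mathbf 1,z\rangle^2}{\langle\mathbf 1,y\rangle}\ge\kappa|z|^2. \tag{15}$$

*Proof.* By (8), $\mathbb Ef'(U_*)^2<1$ and $b_*<\mathbb Ef(U_*)$. For small $\iota>0$ define

$$d=\max\{(1/f'-\iota)^{-1},\iota^2\},\qquad m_0=\mathbb Ed(U_*)=b_*+\iota\,\mathbb Ef'(U_*)^2+O(\iota^2).$$

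Fix $\iota$ so that $\mathbb Ed(U_*)^2<1$, $m_0<\mathbb Ef(U_*)$, and $4\kappa:=b_*+\iota-m_0>0$. Choose $\vartheta$ with $1/\mathbb Ef(U_*)<\vartheta<1/m_0$. With $\Pi$ the projection onto $f(a)^\perp$, put

$$H(a)=\operatorname{diag}(1/d(a))+m_0-\Pi G\Pi-\vartheta\,\mathbf 1\mathbf 1^{\mathsf T}/n.$$

By Lemma 7, $a^0=\psi(\min(y,n^{2/5}))$ is an $o(1)$-solution for $(q,\mu,\beta,\sigma)=(h_*\mathbf 1,\varepsilon,b_*,1)$. Also $1/d(a^0)\le1/y+\varepsilon-\iota+o(1)$ entrywise, and $\langle\mathbf 1,y\rangle\to\mathbb Ef(U_*)$. It therefore suffices to show that $H(a^0)\succeq-2\kappa$.

For $z\sim\mathcal N(0,\operatorname{diag}d(a))$ and a large constant $C_0$, define

$$\Psi_0(a)=\mathbb E_z\left[\mathbb 1_{|z|\le C_0}\exp\left(\tfrac12z^{\mathsf T}\Pi G\Pi z-\tfrac n4|z|^4+\tfrac{\vartheta}{2n}(\mathbf 1^{\mathsf T}z)^2\right)\right].$$

Set $\Psi_0(a)=0$ instead if $\vartheta\langle\mathbf 1,d(a)\rangle>(1+\vartheta m_0)/2$. Since $|\Pi z|\le|z|$, this function has the form allowed in Lemma 6. Where it is nonzero, $\|\chi_a\|\le(1-\vartheta\langle\mathbf 1,d(a)\rangle)^{-1/2}\le C$ and

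$$\Psi_0(a)=e^{nm_0^2/4}\prod_i(2\pi d(a_i))^{-1/2}\int_{|z|\le C_0}e^{-z^{\mathsf T}Hz/2-n(|z|^2-m_0)^2/4}\,dz.$$

Suppose that $H(a^0)$ has an eigenvalue below $-2\kappa$. For small $\delta$ and $\|a-a^0\|_\infty\le\delta$, the matrix $H=H(a)$ has a unit eigenvector $w$ with eigenvalue at most $-\kappa$.

Let $\kappa'$ be the lower bound in Lemma 5(b) for the law of $1/d(U_*)$. Form $\tilde H\succeq H$ by raising all smaller eigenvalues of $H$ to $\kappa'$. By Lemmas 4(iii) and 5(b) and interlacing,

$$\tfrac1n\operatorname{tr}\tilde H^{-1}\approx m_0,\qquad\tfrac1n\log\det\tilde H+\tfrac1n\sum_i\log d(a_i)\approx m_0^2/2,$$

with errors that vanish as $n\to\infty$ and then $\delta\to0$.

Substitute $z=z'+\sqrt{\kappa n}\,w$. Under $z'\sim\mathcal N(0,\tilde H^{-1})$, with probability at least $1/3$ we have $0\le w^{\mathsf T}z'\le n^{1/4}$ and $|z'|^2\approx m_0$. On this event,

$$z^{\mathsf T}Hz\le z'^{\mathsf T}\tilde Hz'-\kappa^2n,\qquad|z|^2-m_0\approx\kappa.$$

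The determinant cancels the prefactor, so $\Psi_0(a)\ge e^{n\kappa^2/8}$ when $\delta$ is small. Lemma 6 with $\Psi=e^{-n\kappa^2/8}\Psi_0$ shows that whp no such $a^0$ exists. □

Let $\mathcal S=\{y\in\mathbb R^R:y>0,\ |y|=1\}$. Define a map into $\mathbb R^R/\mathbb R\mathbf 1$, equipped with the quotient of $|\cdot|$, by

$$\Gamma(y)=\psi(y)+\tfrac12\langle y,G_{RR}y\rangle y-G_{RR}y.$$

**Lemma 9.** *Whp every point of a ball of radius $o(1)$ about the origin has exactly one preimage under $\Gamma$, and $\Gamma^{-1}$ is $C$-Lipschitz on that ball.*

*Proof.* The map $\log:\mathcal S\to\mathbb R^R/\mathbb R\mathbf 1$ is a diffeomorphism, and $\Gamma-\log$ is bounded. Hence $\Gamma$ is proper and has degree one in the orientation given by $\log$.

Let $\Gamma(y)$ lie in the ball and let $z\perp y$ be nonzero. Pair $\Gamma'(y)z$ with the vector $z-y\langle\mathbf 1,z\rangle/\langle\mathbf 1,y\rangle$, which is orthogonal to $\mathbf 1$. The result is the left side of (15) for $G_{RR}$. Thus $|z|\le C|\Gamma'(y)z|$.

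The same pairing for the derivative of $\log$ is positive by the Cauchy-Schwarz inequality. All convex combinations of the two derivatives are therefore invertible, so every preimage has local degree $+1$. There is then exactly one preimage. Integrating the derivative bound along segments gives the Lipschitz property. □

## Appendix E: Proof of Theorem 2

Let $y^0=\Gamma^{-1}(0)$, with associated scalars $b^0$ and $h^0$ in (6). It has type (II) and is independent of $B=G_{RK}$. Given $y^0$, the entries of $g=B^{\mathsf T}y^0$ are independent, centered, and sub-Gaussian with variance one. Since $\|y^0\|_\infty=o(\sqrt n)$, the central limit theorem shows that their empirical law tends to $\mathcal N(0,1)$, together with its second moment.

**Lemma 10.** *Whp the following holds. Let $y\ge0$ have $|y|=1$ and satisfy (6) on $R$ with $\|r_R\|\le1$. Put $\xi=y_K$ and $\bar\xi=\frac1k\sum_{i\in K}\xi_i$. If $|\xi|=o(1)$ and $c\langle v,y\rangle=O(1)$, then*

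$$\big\|(My-by+h\mathbf 1)_K-g-(h_*+c\bar\xi)\mathbf 1\big\|=o(\|\xi\|+\sqrt k). \tag{16}$$

*Proof.* Put $\rho=|\xi|+\sqrt{k/n}$. Vector errors below are measured in $|\cdot|$.

The hypotheses give $|\Gamma(y_R/|y_R|)|=O(\rho)$. By Lemma 9, $\zeta=y_R-y^0$ is $O(\rho)$, and hence $b-b^0=O(\rho)$. Put $d=\psi(y_R)-\psi(y^0)$. Subtracting the two equations gives

$$d+(b^0-G_{RR})\zeta=B\xi+(h-h^0)\mathbf 1-(b-b^0)y^0+o(\rho). \tag{17}$$

On a positive fraction of the coordinates, $y_i$ and $y_i^0$ both exceed a positive constant, so $|d_i|\le C|\zeta_i|$ there. Restricting (17) to these coordinates gives $h-h^0=O(\rho)$. Then (17) gives $d=O(\rho)$.

Let $\Lambda=\operatorname{diag}(1/y^0)+\varepsilon$. Taylor's theorem gives $\zeta=\Lambda^{-1}d+\omega$ with $|\omega_i|\le C\min(|d_i|,d_i^2)$. The set $S=\{i:|d_i|>\sqrt\rho\}$ has size $o(n)$, and we have $\omega_S=O(\rho)$ and $\omega_{S^c}=o(\rho)$.

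We also have $|\Lambda y^0|\le C$. By (15), for a large constant $C_2$, the matrix

$$H=\Lambda+b^0-G_{RR}+C_2\,y^0y^{0\mathsf T}/n$$

satisfies $H\succeq\kappa/2$. Both $H^{-1}$ and $H^{-1}\Lambda=I-H^{-1}(H-\Lambda)$ are bounded and independent of $B$. Equation (17) becomes

$$\zeta=H^{-1}B\xi+H^{-1}\Lambda\,\omega_S+t_1H^{-1}\mathbf 1+t_2H^{-1}y^0+o(\rho),\qquad t_1,t_2=O(\rho).$$

Multiply by $B^{\mathsf T}$. Since $k=o(n)$, three estimates hold whp, conditionally on $G_{RR}$.

- The Hanson-Wright inequality and a net in $\mathbb R^k$ (Vershynin 2018) give $\|B^{\mathsf T}H^{-1}B-\frac1n\operatorname{tr}H^{-1}\|=o(1)$. By Lemmas 4(iii) and 5(b), $\frac1n\operatorname{tr}H^{-1}\to b_*$.
- Every submatrix of $B^{\mathsf T}H^{-1}\Lambda$ with $o(n)$ columns has norm $o(1)$. Indeed, its bilinear form at fixed unit vectors is sub-Gaussian with variance $O(1/n)$, and the supports and nets involve $e^{o(n)}$ choices.
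- The vectors $B^{\mathsf T}H^{-1}\mathbf 1$ and $B^{\mathsf T}H^{-1}y^0$ are $o(1)$, since their squared norms have mean $O(k/n)$.

Hence $B^{\mathsf T}y_R=g+b_*\xi+o(\rho)$. The term $b_*\xi$ cancels against $b\xi$, because $b=b_*+o(1)$. Finally, $M_{KK}\xi=c\bar\xi\mathbf 1+o(\rho)$ and $h=h_*+o(1)$. This proves (16). □

**Part (c).** A Gaussian change of measure and the Cauchy-Schwarz inequality give $\mathbb Ef(U_*+1)\le\sqrt e$. Hence $c_\varepsilon\ge1/\sqrt e>0.6$.

Since $f\le\exp$, we have $h_*\ge-1$. So $c_\varepsilon$ is at most the supremum of $\theta/\mathbb Ef_\varepsilon(Z-1+\theta)$. This function is continuous on $[0,\infty]$, with value $\varepsilon$ at infinity. As $\varepsilon\downarrow0$ it decreases to $\theta e^{1/2-\theta}$, uniformly by Dini's theorem. The maximum of the limit is $1/\sqrt e$.

**Part (a).** A point of type (I) satisfies the conclusion, so it remains to exclude type (II). For such a point, put $\theta=c\bar\xi>0$. Equation (6) on $K$ and Lemma 10 give

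$$\big\|\xi-f\big(g+(h_*+\theta)\mathbf 1\big)\big\|=o(\|\xi\|+\sqrt k).$$

Since $f$ is Lipschitz, this implies $\|\xi\|\le C(1+\theta)\sqrt k$. Averaging over $K$ then yields

$$\theta/c=\mathbb Ef(U_*+\theta)+o(1+\theta).$$

The expectation is at least a constant multiple of $1+\theta$. Therefore

$$c=(1+o(1))\frac{\theta}{\mathbb Ef(U_*+\theta)}\le c_\varepsilon+o(1),$$

which contradicts the hypothesis.

**Part (b).** Choose $c'$ with $\limsup c_n<c'<c_\varepsilon$, and then $\theta$ with $\mathbb Ef(U_*+\theta)<\theta/c'$. Fix $C_3>\mathbb Ef(U_*+\theta)^2$. Let

$$\mathcal X=\{\xi\in\mathbb R^K:\xi\ge0,\ \bar\xi\le\theta/c',\ \|\xi\|^2\le C_3k\},$$

and let $\mathcal W$ be the closed ball of radius $(k/n)^{1/4}$ in $\mathbb R^R/\mathbb R\mathbf 1$. For $(w,\xi)\in\mathcal W\times\mathcal X$, define $y$ by

$$y_K=\xi,\qquad y_R=\sqrt{1-|\xi|^2}\;\Gamma^{-1}(w).$$

With $b=\frac12\langle y,My\rangle$, put $z=\psi(y_R)+by_R-(My)_R$, and let $h$ be the mean of the entries of $z$. Set

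$$w'=w-z,\qquad\xi'=f\big((My-by+h\mathbf 1)_K\big).$$

The logarithms in $w'$ cancel modulo $\mathbf 1$, so $|w'|=O(|\xi|)$ and $w'\in\mathcal W$. By Brouwer's theorem, the continuous map $(w,\xi)\mapsto(w',\operatorname{proj}_{\mathcal X}\xi')$ has a fixed point.

At this point $z=h\mathbf 1$, so (6) holds exactly on $R$. Lemma 10 gives $\|\xi'-f(g+(h_*+c\bar\xi)\mathbf 1)\|=o(\sqrt k)$. Since $c\bar\xi\le\theta$, the choices of $\theta$ and $C_3$ imply $\xi'\in\mathcal X$. Thus $\xi=\xi'$, and (6) also holds exactly on $K$.

The point $x=y/\|y\|_1$ is therefore stationary. Since $\|\xi\|_1=O(k)$ and $\|y\|_1=\Theta(n)$, its mass on $K$ is $O(k/n)$. □
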